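# Compatible cost-to-go approximation beyond linearly-solvable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In linearly-solvable MDPs the exact policy gradient can be obtained by fitting the cost-to-go with features of the state alone. We extend this result to general MDPs and drift-controlled diffusions, with arbitrary costs and policy parameterizations, and prove matching lower bounds. For $n$ parameters we use $n$ features. Only $\kappa$ of them depend on more than the current state, where $\kappa$ is the rank of the curl of the parameterization. For non-degenerate diffusions, neither number can be reduced by any finite least-squares or TD(0) critic, linear or nonlinear, whose features use local knowledge of the dynamics.

## 1 Introduction

A function approximator is compatible if it can replace the true value function without changing the policy gradient. The classical constructions [13, 19], and the natural gradient built on them [11], use features of state-action pairs. Todorov [20, Theorems 3, 4, 6] showed that features of the state suffice for Gibbs policies in linearly-solvable MDPs (LMDPs), and for their diffusion limits. He left open how to obtain a compatible scheme for general diffusions by fitting the cost-to-go rather than its gradient.

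Later methods rely on other information. They fit derivatives of the value function [4, 18], or use action scores and advantage rates [9, 10, 22]. Others estimate derivatives of the stationary density [16, 17], or add a second critic to correct the first [21]. To our knowledge, it has not been determined when state features suffice, or what must be added when they do not.

We answer both questions with one integer, the *curl rank* $\kappa$ of the parameterization. A single least-squares fit of the cost-to-go, with $n-\kappa$ state features and $\kappa$ others, gives the exact gradient and natural gradient (Theorems 1, 3). The results of [20] are instances of $\kappa=0$, a class which also contains many problems that are not linearly-solvable.

Our main contribution is the converse. For non-degenerate diffusions, no finite number of locally constructed state features can replace even one of the $\kappa$ others (Theorems 4, 5). In discrete problems a replacement can require an approximator of nearly tabular size (Theorem 2). Section 2 covers discrete problems and Section 3 covers diffusions.

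## 2 Discrete problems

We first construct the approximator. We then define the class of methods against which it is compared, and prove the lower bound.

### 2.1 Background

A policy with parameters $\mathbf w\in\mathbb R^n$ induces transition probabilities $\pi(x'|x,\mathbf w)$ and an expected cost $\ell(x,\mathbf w)$ on a finite state space $\mathcal X$. This describes both traditional MDPs and LMDPs. We assume that $\pi$ and $\ell$ are smooth in $\mathbf w$, and that $\pi$ is irreducible with support independent of $\mathbf w$. All quantities are evaluated at the current $\mathbf w$.

Let $\mu$ be the stationary distribution, and let $\mathbb E$ average over $\mu(x)\pi(x'|x)$. Define
$$\mathcal Lf(x)=\sum_{x'}\pi(x'|x)f(x')-f(x),\qquad \mathbf s(x,x')=\nabla_{\mathbf w}\log\pi(x'|x).$$
The average cost $c$ and the differential cost-to-go $v$ satisfy
$$c=\ell+\mathcal Lv. \tag{1}$$
Differentiating (1) and averaging over $\mu$ gives the usual formula [19]:
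$$\nabla_{\mathbf w}c=\mathbb E[\nabla_{\mathbf w}\ell]+\mathbf D[v],\qquad \mathbf D[\varepsilon]\triangleq\mathbb E[\mathbf s(x,x')\,\varepsilon(x')]. \tag{2}$$
The Fisher matrix of the transitions is $G=\mathbb E[\mathbf s\mathbf s^{\mathsf T}]$. It is assumed invertible whenever we speak of the natural gradient $G^{-1}\nabla_{\mathbf w}c$.

### 2.2 The curl rank of a parameterization

Call $\xi\in\mathbb R^n$ a *potential direction* if there are functions $f,h$ on $\mathcal X$ such that
$$\xi^{\mathsf T}\mathbf s(x,x')=h(x)-f(x')\quad\text{whenever }x'\ne x\text{ and }\pi(x'|x)>0. \tag{3}$$
These directions form a subspace $S$. The *curl rank* is $\kappa\triangleq n-\dim S$.

To explain the name, regard each transition in (3) as an edge between two copies of $\mathcal X$. Then (3) is solvable exactly when the alternating sum of $\xi^{\mathsf T}\mathbf s$ around every cycle vanishes. Thus $\kappa$ is the rank of the cycle sums of $\mathbf s$. It involves neither the cost nor $\mu$.

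### 2.3 Compatible approximation and natural gradient

Let $\xi$ be a potential direction. The score has conditional mean zero, so we may replace $\varepsilon(x')$ in (2) by $\varepsilon(x')-\varepsilon(x)$. This removes the self-transitions, and (3) gives
$$\xi^{\mathsf T}\mathbf D[\varepsilon]=\mathbb E\big[(h(x)-f(x'))(\varepsilon(x')-\varepsilon(x))\big]=\mathbb E[h\,\mathcal L\varepsilon+\varepsilon\,\mathcal Lf].$$
The last step uses $\mathbb E[f(x')\varepsilon(x')]=\mathbb E[f(x)\varepsilon(x)]$.

Choose coordinates on $\mathbb R^n$ whose first $n-\kappa$ axes span $S$, and let $f_i,h_i$ solve (3) for those axes. Define the features
$$g_i=-\mathcal Lf_i(x')\quad(i\le n-\kappa),\qquad\qquad g_i=-s_i(x,x'),\ \ h_i=0\quad(i>n-\kappa).$$
For every function $\varepsilon$ we then have
$$\mathbf D[\varepsilon]=-\mathbb E\big[\mathbf g\,\varepsilon(x')-\mathbf h(x)\,\mathcal L\varepsilon(x)\big]. \tag{4}$$
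Now put $\varepsilon=v$. The second term is known from (1). The first term is unchanged when $v$ is replaced by its least-squares fit on $\mathbf g$, because the residual is orthogonal to $\mathbf g$. This proves

**Theorem 1.** *For any cost and any parameterization, the steps below compute the policy gradient exactly. All but $\kappa$ of the $n$ features are functions of a single state.*

1. compute $c$, and the least-squares fit $\widetilde v$ of $v(x')$ on the features $\mathbf g$
2. form $\mathbf k=\mathbb E[\mathbf g\,\widetilde v+\mathbf h\,(\ell-c)]$
3. the gradient is $\mathbb E[\nabla_{\mathbf w}\ell]-\mathbf k$
4. the natural gradient is $G^{-1}\mathbb E[\nabla_{\mathbf w}\ell]-\mathbf r$, where $G\mathbf r=\mathbf k$

To compare with [20], take an LMDP with passive dynamics $p$, so that $\ell$ is a state cost plus $D_{\rm KL}(\pi\|p)$. Let $\pi\propto p\exp(-\mathbf w^{\mathsf T}\boldsymbol\phi(x,x'))$. The score is the conditional mean of $\boldsymbol\phi$ minus $\boldsymbol\phi$. Hence $\mathbb E[\nabla_{\mathbf w}\ell]=-\mathbb E[\mathbf s\boldsymbol\phi^{\mathsf T}]\mathbf w=G\mathbf w$, and the natural gradient is $\mathbf w-\mathbf r$.

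If $\boldsymbol\phi$ depends only on $x'$, then $\kappa=0$ and we recover Theorems 3 and 4 of [20]. Note that $\kappa$ remains zero if the energy is nonlinear in $\mathbf w$, or if the KL cost is replaced by any other cost.

### 2.4 State-space schemes

Fitting methods impose linear conditions $T[\varepsilon]=0$ on the error $\varepsilon=v-\widehat v$. We call a linear functional $T$ a *test*. A *state test* has the form
$$T[\varepsilon]=\mathbb E[g(x)\,\varepsilon(x)-h(x)\,\mathcal L\varepsilon(x)]. \tag{5}$$
For an approximator $\widehat v(x,\theta)$, linear or not, the standard methods use the following state tests.

| Method | $g$ | $h$ |
|---|---|---|
| least squares, TD(1) | $\nabla_\theta\widehat v$ | $0$ |
| TD(0) | $0$ | $\nabla_\theta\widehat v$ |
| Bellman residual minimization | $0$ | $\mathcal L\nabla_\theta\widehat v$ |
| Theorem 3 of [20] | $-\mathcal L\mathbf f$ | $\mathbf f+\mathcal L\mathbf f$ |

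A *scheme* has state tests $T_1,\dots,T_m$, whose features $g_j,h_j$ depend smoothly on a vector $\theta\in\mathbb R^N$. It may also have finitely many *unrestricted tests*, which are arbitrary linear functionals. Both $\theta$ and the unrestricted tests may be chosen with complete knowledge of the problem, so learned features are included.

The scheme is *compatible* at $\theta$ if $\mathbf D[\varepsilon]=0$ for every $\varepsilon$ that passes all the tests. By (4), Theorem 1 provides a compatible scheme with $n-\kappa$ state tests and $\kappa$ unrestricted tests.

Failure of compatibility cannot be repaired by processing the test values differently. Suppose $\varepsilon$ passes the tests and $\mathbf D[\varepsilon]\neq0$, and subtract the fixed state cost $t\mathcal L\varepsilon$ from $\ell$. Then $v$ becomes $v+t\varepsilon$, while $c$, $\mathbb E[\nabla_{\mathbf w}\ell]$ and the values of these tests on $v$ stay the same. The gradient moves by $t\mathbf D[\varepsilon]$, with $t$ arbitrary.

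Say that a direction $\xi$ is *covered* at $\theta$ if, for some $\mathbf t\in\mathbb R^m$,
$$\xi^{\mathsf T}\mathbf D+\sum_jt_jT_j=0. \tag{6}$$
When discussing (6) we write $g=\sum_jt_jg_j$ and $h=\sum_jt_jh_j$.

Compatibility means that each component of $\mathbf D$ lies in the span of all the tests. In a compatible scheme, the codimension of the covered directions is therefore at most the number of unrestricted tests. So to prove that $\kappa$ unrestricted tests are needed, it suffices to show that *every covered direction lies in $S$*. We will do this with a dimension count.

**Lemma 1.** *Let $M(\tau)$ be a matrix and $\mathbf y(\tau)$ a vector, both smooth in $\tau$ on an open set $O\subset\mathbb R^q$. Suppose $\operatorname{rank}M(\tau)>q$ throughout $O$. Then the set of $\mathbf z$ that satisfy $M(\tau)\mathbf z=\mathbf y(\tau)$ for some $\tau\in O$ has Lebesgue measure zero.*

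**Proof:** Near any point of $O$, some fixed submatrix of size $q+1$ is invertible. It expresses $q+1$ coordinates of $\mathbf z$ as smooth functions of $\tau$ and the remaining coordinates. The solutions therefore lie in a smooth image of an open set of dimension $\dim\mathbf z-1$, which is a null set. Countably many such neighborhoods cover $O$. ∎

### 2.5 A lower bound

If $\mu$ is known, the state features $\mathbb E[\mathbf s\,|\,x']$ are always compatible. The features in [20] and in Theorem 1 are useful because they can be built without solving for $\mu$. We express this by asking that features be unaffected by a remote change in the dynamics.

Suppose there is a *restart state* $o$, with $\pi(y|o)>0$ for all $y\in\mathcal X$. For a positive vector $\nu$, replace $\pi(y|o,\mathbf w)$ by the distribution proportional to $\nu(y)\pi(y|o,\mathbf w)$. In an LMDP this changes the passive dynamics at one state. The resulting restart distribution ranges over the open simplex. The score $\mathbf s(o,\cdot)$ shifts by a constant, so $S$ and $\kappa$ do not change.

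Assume $\kappa\ge1$. The bound involves three quantities.

- $Y$ is the set of states $y\ne o$ such that the features at $y$, and at its predecessors other than $o$, do not depend on $\nu$ for any fixed $\theta$. For one-step features such as those of Theorem 1, $Y=\mathcal X\setminus\{o\}$.
- $\Delta$ is the largest number of successors $y\neq x$ of a state $x\ne o$.
- $F$ is the smallest size of a set $Z\subset\mathcal X$ such that, for some $\xi\notin S$, equation (3) can be solved on the transitions with $x'\notin Z$.

**Theorem 2.** *Suppose the size of a scheme satisfies*
$$(\Delta+1)(n+m+N+1)<F-|\mathcal X\setminus Y|.$$
*Then for almost every restart distribution, compatibility at any $\theta$ requires at least $\kappa$ unrestricted tests.*

**Proof:** Let $\xi\notin S$ be covered, and let $\sigma=\xi^{\mathsf T}\mathbf s$ with $\mathbf s$ the score of the unmodified problem. Apply (6) to the indicator function of a state $y\in Y$:
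$$\mu(o)\pi(y|o)\big(\sigma(o,y)-\eta\big)+\sum_{x\ne o}\mu(x)\pi(y|x)\big(\sigma(x,y)-h(x)\big)+\mu(y)\big(g(y)+h(y)\big)=0.$$
Here $\mu$ and $\pi$ belong to the modified problem. The scalar $\eta$ absorbs $h(o)$ and the shift in the score.

Put $f(y)=\eta-\sigma(o,y)$. By stationarity, $\mu(o)\pi(y|o)=\mu(y)-\sum_{x\neq o}\mu(x)\pi(y|x)$. Substituting,
$$\sum_{x\ne o}\mu(x)\pi(y|x)\big(\sigma(x,y)-h(x)+f(y)\big)+\mu(y)\big(g(y)+h(y)-f(y)\big)=0.$$
These equations have the form $M(\tau)\mathbf z=0$, where $z_x=\mu(x)/\mu(o)$ for $x\ne o$. The vector $\tau=(\xi,\mathbf t,\theta,\eta)$ has dimension $q=n+m+N+1$. The function $M(\cdot)$ is smooth and does not depend on $\nu$.

If row $y$ of $M(\tau)$ vanishes, then (3) holds on all transitions into $y$, with $h(o)$ replaced by $\eta$. Hence at least $F-|\mathcal X\setminus Y|$ rows are nonzero. Each column has at most $\Delta+1$ nonzero entries, and the columns of a column basis must together reach every nonzero row. Thus $\operatorname{rank}M(\tau)>q$ on the open set where $\xi\notin S$. By Lemma 1, $\mathbf z$ lies in a fixed null set.

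Finally, stationarity reads $\mathbf z^{\mathsf T}(I-P)=\pi(\cdot|o)$ on $\mathcal X\setminus\{o\}$, where $P$ is the transition matrix restricted to that set. The matrix $I-P$ does not depend on $\nu$, and is invertible by irreducibility. So the restart distributions for which some $\xi\notin S$ is covered form a null set. ∎

**Example (grid).** Let the passive dynamics be the nearest-neighbor walk on an $L\times L$ grid, with a restart state entered from one corner. Take $n=1$ and $\phi(x,x')=x_1(x_2'-x_2)$ on grid moves, and $\phi=0$ otherwise. Consider the unit square with corners
$$x=(i,j),\quad \bar x=(i+1,j+1),\quad y=(i+1,j),\quad \bar y=(i,j+1).$$
Then $s(x,y)-s(x,\bar y)+s(\bar x,\bar y)-s(\bar x,y)=-1$, whereas (3) would make this sum zero. So $\kappa=1$, and $Z$ must contain $y$ or $\bar y$. Disjoint squares give $F\ge\lfloor L/2\rfloor^2$.

A compatible scheme made of one-step state features therefore needs $m+N\ge(\lfloor L/2\rfloor^2-1)/5-2$, which is about $|\mathcal X|/20$. A single transition feature suffices by Theorem 1.

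## 3 Continuous problems

For diffusions, the role of transition features is played by eligibility traces. The lower bound becomes stronger: it needs no restart state and places no limit on the size of the approximator.

### 3.1 Compatible approximation for general controlled diffusions

Consider the closed-loop diffusion on $\mathbb R^d$
$$d\mathbf x=\mathbf b(\mathbf x,\mathbf w)\,dt+C(\mathbf x)\,d\omega$$
with an arbitrary cost rate $\ell(\mathbf x,\mathbf w)$. This is the general model of [20, Section 3.1]. Put
$$\Sigma=CC^{\mathsf T},\qquad \mathcal Lf=\mathbf b^{\mathsf T}\nabla f+\tfrac12\operatorname{trace}(\Sigma\nabla^2f),\qquad \mathbf b_i=\partial\mathbf b/\partial w_i,\qquad \mathbf b_\xi=\sum_i\xi_i\mathbf b_i.$$

We assume $\mathbf b_i=C\alpha_i$, and take $\alpha_i$ of minimal norm. This is automatic for nonsingular $\Sigma$. In general it is needed for the Fisher information per unit time, $G_{ij}=\mathbb E[\alpha_i^{\mathsf T}\alpha_j]$, to be defined.

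Now $\xi$ is a *potential direction* if $\mathbf b_\xi=-\Sigma\nabla f_\xi$ for some smooth $f_\xi$. As before these directions form a subspace $S$, and $\kappa=n-\dim S$. For nonsingular $\Sigma$, the Poincaré lemma shows that $\kappa$ is the rank of the map
$$\xi\mapsto\operatorname{curl}(\Sigma^{-1}\mathbf b_\xi),$$
where curl denotes the antisymmetric part of the Jacobian. The potentials are then line integrals.

Our regularity assumptions are as follows. The coefficients are smooth. The process does not explode, and has a stationary distribution $\mu$ with finite moments. The $\alpha_i$ grow at most polynomially. So do $\mathbf b$, $C$, $\ell$, $\nabla_{\mathbf w}\ell$, $v$, $\nabla_{\mathbf w}v$ and the potentials, together with their first two spatial derivatives. With $\mathbb E$ denoting the stationary expectation, (1) and (2) then hold with [20, Theorem 5]
$$D_i[\varepsilon]=\mathbb E[\mathbf b_i^{\mathsf T}\nabla\varepsilon].$$

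Choose coordinates whose first $n-\kappa$ axes span $S$. For these axes, evaluate the potential $f_i$ along the stationary trajectory and put $g_i=-\mathcal Lf_i$. For each remaining axis, fix any $\gamma>0$ and use the trace
$$f_i(t)=-\int_{-\infty}^te^{-\gamma(t-t')}\alpha_i(\mathbf x(t'))^{\mathsf T}d\omega(t'),\qquad g_i=\gamma f_i .$$
In the first case $\alpha_i=-C^{\mathsf T}\nabla f_i$. Hence in both cases
$$df_i=-g_i\,dt-\alpha_i^{\mathsf T}d\omega .$$

Apply Ito's product rule to $f_i\,\varepsilon(\mathbf x)$, where $\varepsilon$ satisfies the growth conditions above, and also to $f_if_j$. All moments are finite, so the stochastic integrals have mean zero. Both products are stationary, so their drifts have mean zero too. This gives
$$\mathbf D[\varepsilon]=-\mathbb E[\mathbf g\,\varepsilon-\mathbf f\,\mathcal L\varepsilon],\qquad G=\mathbb E[\mathbf g\mathbf f^{\mathsf T}+\mathbf f\mathbf g^{\mathsf T}]. \tag{7}$$
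Setting $\varepsilon=v$ and arguing as in Section 2.3, we obtain

**Theorem 3.** *For any cost and any parameterization as above, the steps below compute the policy gradient exactly. They use $n-\kappa$ state features, $\kappa$ scalar traces, and no derivatives of $v$.*

1. compute $c$, and the least-squares fit $\widetilde v$ of $v(\mathbf x)$ on the features $\mathbf g$
2. form $\mathbf k=\mathbb E[\mathbf g\,\widetilde v+\mathbf f\,(\ell-c)]$, and $G$ from (7)
3. the gradient is $\mathbb E[\nabla_{\mathbf w}\ell]-\mathbf k$
4. the natural gradient is $G^{-1}\mathbb E[\nabla_{\mathbf w}\ell]-\mathbf r$, where $G\mathbf r=\mathbf k$

Both ingredients of (7) have precedents. For potential directions it is the identity behind [20], also familiar from linear response theory [3, 6]. Traces of the score go back to [5, 12]. What we add is the division between the two, whose optimality is proved below.

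Theorem 6 of [20] is an instance with $\kappa=0$ and $\mathbb E[\nabla_{\mathbf w}\ell]=G\mathbf w$. Two further classes have $\kappa=0$, for every cost.

*One noise source.* If $C$ is a constant column, integrating $-\alpha_i$ along that direction gives a potential. Thus a single-input system with additive actuator noise has compatible state features for every smooth policy class satisfying our assumptions.

*Decentralized velocity feedback.* Let the state consist of positions $\mathbf y$ and velocities $\mathbf p$, with independent noise of constant amplitude $\sigma_j>0$ on each $p_j$. Suppose the policy adds a term $u_j(\mathbf y,p_j,\mathbf w)$ to the $j$-th acceleration. Then the potentials are $f_i=-\sum_j\sigma_j^{-2}\int_0^{p_j}(\partial u_j/\partial w_i)\,dp_j$.

### 3.2 Remote changes of the drift

From here on, $d\ge2$ and $\Sigma(\mathbf x)$ is positive definite. (For $d=1$ every direction is then potential.) The density $\mu$ is smooth and positive, and solves $\mathcal L^*\mu=0$, where
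$$\mathcal L^*\psi=\operatorname{div}J[\psi],\qquad J[\psi]\triangleq\tfrac12\operatorname{div}(\Sigma\psi)-\mathbf b\psi .$$
We show that after a generic remote change of the drift, the stationary density satisfies no equation from a given finite-dimensional family, other than multiples of this one.

Three standard facts are used.

1. The Dirichlet problem for $\mathcal L^*$ on a ball is uniquely solvable, with the usual regularity estimates. This follows from the maximum principle for $\mathcal L$ and the Fredholm alternative [8, Chapters 6, 8].
2. A distribution solving $\mathcal LU=0$ on a connected open set is smooth, and is zero if it vanishes on a nonempty open subset [2].
3. For a non-exploding diffusion with smooth coefficients, a probability density annihilated by $\mathcal L^*$ is stationary [7, Theorem 4.9.17].

Write $B_R$ for the open ball of radius $R$ about the origin, and fix $R'\ge R>0$. Let $\mathcal W$ be the Fréchet space of smooth functions $\psi$ supported in $\overline B_{R'+2}$ with $\mathcal L^*\psi=0$ on $B_{R'+1}$.

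The next lemma uses the duality argument behind the Runge approximation theorem of Lax and Malgrange [14, 15]. Runge approximation has been combined with dimension counting before, in inverse problems [1].

**Lemma 2.** *Let $\mathbf x_1,\dots,\mathbf x_k\in B_R$ be distinct. Let $\Lambda_i(\psi)$ be a linear combination of the derivatives of $\psi$ of order at most two at $\mathbf x_i$, which is not a scalar multiple of $\mathcal L^*\psi(\mathbf x_i)$. Then $\Lambda_1,\dots,\Lambda_k$ are linearly independent on $\mathcal W$.*

**Proof:** Suppose $\Lambda=\sum_ic_i\Lambda_i$ vanishes on $\mathcal W$. Put $\Omega=B_{R'+3}$. For $\varphi\in C_c^\infty(\Omega)$, let $\mathcal K\varphi$ solve $\mathcal L^*\psi=\varphi$ in $\Omega$ with zero boundary values. Define a distribution by $U(\varphi)=\Lambda(\mathcal K\varphi)$. Since $\mathcal K\mathcal L^*\varphi=\varphi$, we have $\mathcal LU=\Lambda$.

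If $\varphi$ vanishes on $B_{R'+1}$, then $\mathcal K\varphi$ agrees on that ball with an element of $\mathcal W$, obtained by applying a cutoff. Hence $U=0$ outside $\overline B_{R'+1}$. The set $\Omega\setminus\{\mathbf x_1,\dots,\mathbf x_k\}$ is connected because $d\ge2$. By fact 2, $U$ is supported on the points $\mathbf x_i$. It is therefore a finite sum of derivatives of point masses.

If $U$ has order $l$ at $\mathbf x_i$, then $\mathcal LU$ has order exactly $l+2$ there, since its leading symbol is a product of two nonzero polynomials. But $\Lambda$ has order at most two. So $U=\sum_ia_i\delta_{\mathbf x_i}$, and $c_i\Lambda_i(\psi)=a_i\mathcal L^*\psi(\mathbf x_i)$ for all smooth $\psi$. The hypothesis forces $c_i=0$. ∎

We also need to remove a flux from a ball without changing its divergence. Let $J$ be a smooth vector field with $\operatorname{div}J=0$ on $B_{R'+1}$. Define the antisymmetric matrix field
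$$A_{ij}(\mathbf x)=\int_0^1t^{d-2}\big(J_i(t\mathbf x)x_j-J_j(t\mathbf x)x_i\big)\,dt .$$
On $B_{R'+1}$ we have $\sum_j\partial_jA_{ij}=\int_0^1\frac{d}{dt}\big(t^{d-1}J_i(t\mathbf x)\big)dt=J_i$. Fix $\chi\in C_c^\infty(B_{R'+1})$ equal to one on $B_{R'}$, and set
$$\widehat J=J-\operatorname{div}(\chi A). \tag{8}$$
This field vanishes on $B_{R'}$ and equals $J$ outside $B_{R'+1}$. By antisymmetry it has the same divergence as $J$. The map $J\mapsto\widehat J$ is linear and continuous in $C^\infty$.

**Lemma 3.** *Let $\mathcal P_\tau$, $\tau\in\mathbb R^q$, be differential operators of order at most two on $B_R$, with coefficients smooth in $(\mathbf x,\tau)$. There are smooth vector fields $\beta$, arbitrarily small in $C^\infty$ and supported in $\overline B_{R'+2}\setminus B_{R'}$, with the following properties. The diffusion with drift $\mathbf b+\beta$ has a stationary density $\widetilde\mu$, proportional to $\mu$ outside a compact set. For every $\tau$,*
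$$\mathcal P_\tau\widetilde\mu=0\text{ on }B_R\quad\Longrightarrow\quad\mathcal P_\tau=\vartheta\,\mathcal L^*\text{ on }B_R\text{ for some smooth function }\vartheta .$$

**Proof:** Let $O$ be the set of $\tau$ for which $\mathcal P_\tau$ fails to be a multiple of $\mathcal L^*$ at some point of $B_R$. For $\tau\notin O$ the conclusion holds, and $\vartheta$ is smooth because $\Sigma$ is positive definite.

The failure is an open condition in $(\mathbf x,\tau)$. So $O$ is covered by countably many closed balls $Q$, each with $q+1$ distinct points $\mathbf x_i$ at which the failure occurs for all $\tau$ in a neighborhood of $Q$.

Fix such a ball. Let $\mathbf z(\psi)$ list the derivatives of $\psi$ up to order two at its points, and let $\mathcal Z=\mathbf z(\mathcal W)$. The equations
$$\mathcal P_\tau(\mu+\psi)(\mathbf x_i)=0,\qquad i=1,\dots,q+1,$$
form an affine system for $\mathbf z\in\mathcal Z$. Its rank is $q+1$ by Lemma 2.

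By Lemma 1, the $\mathbf z$ that solve this system for some $\tau\in Q$ form a null subset of $\mathcal Z$. This subset is closed because $Q$ is compact. The map $\mathbf z:\mathcal W\to\mathcal Z$ is continuous and open, so the corresponding $\psi$ form a closed, nowhere dense subset of $\mathcal W$. By Baire's theorem there are arbitrarily small $\psi\in\mathcal W$ outside all of these countably many subsets.

For small such $\psi$ we have $\mu+\psi>0$. Using (8), set $\beta=\widehat{J[\psi]}/(\mu+\psi)$. This field has the required support and tends to zero with $\psi$. Moreover,
$$\mathcal L^*(\mu+\psi)-\operatorname{div}\big(\beta(\mu+\psi)\big)=\operatorname{div}J[\psi]-\operatorname{div}\widehat{J[\psi]}=0 .$$
A smooth, compactly supported change of drift preserves non-explosion, by Girsanov's theorem. Fact 3 shows that $\mu+\psi$, once normalized, is the required $\widetilde\mu$. ∎

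### 3.3 Optimality of the curl rank

Consider the family of problems with drift $\mathbf b(\mathbf x,\mathbf w)+\beta(\mathbf x)$, where $\beta\in C_c^\infty$ and a stationary density with finite moments exists. All members have the same $\Sigma$, $\mathbf b_i$ and $\kappa$.

Schemes are defined as in Section 2.4, with features smooth in $(\mathbf x,\theta)$. We ask for compatibility only against errors $\varepsilon\in C_c^\infty$, which makes the lower bound stronger.

A scheme is *local* if there is a finite $\rho$ such that, for each fixed $\theta$, its state features at $\mathbf x$ depend on $\beta$ only within distance $\rho$ of $\mathbf x$. They may depend in any way on the unperturbed problem. The choice of $\theta$ and of the unrestricted tests may still depend on all of $\beta$.

The scheme given by (7) is local and is compatible throughout the family. Its potentials do not involve $\beta$, and $\mathcal Lf_i(\mathbf x)$ involves only $\beta(\mathbf x)$.

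**Theorem 4.** *Take any diffusion as above and any local scheme, with arbitrary finite $m$, $N$ and $\rho$. There are changes of drift $\beta$, arbitrarily small and supported arbitrarily far from the origin, for which compatibility at any $\theta$ implies:*

*(a) at least $\kappa$ tests are unrestricted;*

*(b) if the unperturbed Fisher matrix is invertible, at least $n$ tests are unrestricted or have $g_j\not\equiv0$.*

**Proof:** The two subspaces
$$\{\xi:\operatorname{curl}(\Sigma^{-1}\mathbf b_\xi)=0\text{ on }B_R\},\qquad\{\xi\in S:\mathcal Lf_\xi=0\text{ on }B_R\}$$
decrease with $R$, so they are constant for large $R$. The first then equals $S$. Every $\xi$ in the second then has $\mathcal Lf_\xi=0$ everywhere, and so $\xi^{\mathsf T}G\xi=0$ by (7).

Fix any such $R$ and let $R'=R+\rho$. When $\beta$ vanishes on $B_{R'}$, the generator and the state features on $B_R$ are those of the unperturbed problem. For $\tau=(\xi,\mathbf t,\theta)$, define on $B_R$
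$$X=\mathbf b_\xi+\Sigma\nabla h,\qquad\mathcal E_\tau\psi=\operatorname{div}(\psi X)-(g+\mathcal Lh)\psi . \tag{9}$$
Choose $\beta$ by applying Lemma 3 to the operators $\mathcal E_\tau$.

The product rule gives
$$\mathcal L^*(h\psi)=h\mathcal L^*\psi+\operatorname{div}(\psi\Sigma\nabla h)-\psi\mathcal Lh.$$
We also have $\mathcal L^*\widetilde\mu=0$ on $B_R$. So for $\varepsilon\in C_c^\infty(B_R)$, integration by parts yields
$$\xi^{\mathsf T}\mathbf D[\varepsilon]+\sum_jt_jT_j[\varepsilon]=\int\widetilde\mu\,\big(\mathbf b_\xi^{\mathsf T}\nabla\varepsilon+g\varepsilon-h\mathcal L\varepsilon\big)\,d\mathbf x=-\int\varepsilon\,\mathcal E_\tau\widetilde\mu\,d\mathbf x . \tag{10}$$

If $\xi$ is covered, then $\mathcal E_\tau\widetilde\mu=0$ on $B_R$, and so $\mathcal E_\tau=\vartheta\mathcal L^*$. Since $\mathcal E_\tau$ has no second-order term, $\vartheta=0$. All coefficients of $\mathcal E_\tau$ therefore vanish, which means
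$$\mathbf b_\xi=-\Sigma\nabla h,\qquad g=-\mathcal Lh\qquad\text{on }B_R. \tag{11}$$
By the choice of $R$ we get $\xi\in S$. This proves (a).

Now suppose $\xi$ is covered using only tests with $g_j\equiv0$. Then (11) gives $\mathcal Lf_\xi=\mathcal Lh=0$ on $B_R$, so $\xi^{\mathsf T}G\xi=0$ and $\xi=0$. Thus the $n$ components of $\mathbf D$ are linearly independent modulo those tests, and at least $n$ other tests are needed. This proves (b). ∎

Theorems 3 and 4 together answer the question raised in [20].

**Corollary.** *Among local schemes that are compatible on the whole family, the least possible number of unrestricted tests is exactly $\kappa$. In particular, state features alone suffice if and only if every field $\Sigma^{-1}\partial\mathbf b/\partial w_i$ is a gradient.*

The proof also says something new about the linearly-solvable case. By (11), the auxiliary features $\mathcal L\mathbf f$ of [20] are forced: on $B_R$ they must lie in the span of the $g_j$ of any compatible scheme without unrestricted tests. By (b), their least-squares fit cannot be replaced by TD(0) or by Bellman residual minimization, whatever the number of local features.

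**Example (LQG).** Let $d\mathbf x=-W\mathbf x\,dt+d\omega$ be stable, and take the $d^2$ entries of $W$ as parameters. The potential directions are the symmetric matrices, so $\kappa=d(d-1)/2$. Because $\mu$ is Gaussian, the state features $\operatorname{div}(\mu\mathbf b_i)/\mu$ are quadratic, and they are compatible for this particular drift. Some change of drift is therefore necessary in Theorem 4. The theorem shows that an arbitrarily small and distant one is enough.

### 3.4 TD($\lambda$) and value-gradient critics

Two other kinds of critic fall outside (5). The first is TD($\lambda$) with $0<\lambda<1$. In continuous time, with trace decay rate $\gamma>0$ and feature $\phi$, it uses the test
$$\mathbb E[\phi\,(\gamma-\mathcal L)^{-1}\mathcal L\varepsilon]=\mathbb E[\gamma\phi\,(\gamma-\mathcal L)^{-1}\varepsilon-\phi\,\varepsilon].$$
The second kind tests the spatial gradient of the Bellman residual. To include these, we let each state test carry an additional term
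$$\text{(i) }\ \mathbb E[e\,(\gamma-\mathcal L)^{-1}\varepsilon]\qquad\text{or}\qquad\text{(ii) }\ \mathbb E[\mathbf e^{\mathsf T}\nabla\mathcal L\varepsilon].$$
The new features are again local and smooth, and $e$ is integrable. A scheme uses either type (i), with a common $\gamma$, or type (ii).

**Theorem 5.** *For every local scheme of either type there is a $\beta\in C_c^\infty$ for which compatibility at any $\theta$ requires at least $\kappa$ unrestricted tests. Hence the Corollary holds for these schemes too.*

**Proof:** Choose $R$ and $R'$ as before. We first make the dynamics reversible on $B_{R'}$. With $J=J[\mu]$, add the compactly supported field $(J-\widehat J)/\mu$ to the drift. The new flux of $\mu$ is $\widehat J$, so $\mu$ remains stationary. Since $\widehat J=0$ on $B_{R'}$, the new generator satisfies there
$$\mathcal L\varphi=\frac{1}{2\mu}\operatorname{div}(\mu\Sigma\nabla\varphi),\qquad\mu^{-1}\mathcal L^*(\mu\varphi)=\mathcal L\varphi . \tag{12}$$
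We treat this problem as the unperturbed one, and consider further changes that vanish on $B_{R'}$.

Suppose (6) holds. Let $e$ or $\mathbf e$ be the corresponding combination of the new features.

For type (i), take $\varepsilon=(\gamma-\mathcal L)\varphi$ with $\varphi\in C_c^\infty(B_R)$. Dynkin's formula gives $(\gamma-\mathcal L)^{-1}\varepsilon=\varphi$. By (10),
$$(\gamma-\mathcal L^*)\mathcal E_\tau\widetilde\mu-e\widetilde\mu=0\quad\text{on }B_R.$$
For type (ii), equation (10) and integration by parts give
$$\mathcal E_\tau\widetilde\mu+\mathcal L^*\operatorname{div}(\widetilde\mu\,\mathbf e)=0\quad\text{on }B_R.$$

Because $\mathcal L^*\widetilde\mu=0$ on $B_R$, both equations can be written as $\mathcal P_\tau\widetilde\mu=0$, with
$$\mathcal P_\tau=\gamma\,\mathcal E_\tau-[\mathcal L^*,\mathcal H]-e .$$
Here $[\cdot,\cdot]$ is the commutator. In type (i), $\mathcal H=\mathcal E_\tau$. In type (ii), $\mathcal H\psi=-\operatorname{div}(\psi\mathbf e)$, and we set $\gamma=1$ and $e=0$.

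The operator $\mathcal H$ has order at most one, so $\mathcal P_\tau$ has order at most two. Choose the further change of drift by applying Lemma 3 to this family. Every instance of (6) then gives an operator identity $\mathcal P_\tau=\vartheta\mathcal L^*$ on $B_R$.

Conjugate this identity by $\mu$, writing $\mathcal E'=\mu^{-1}\mathcal E_\tau\mu$ and $\mathcal H'=\mu^{-1}\mathcal H\mu$. By (12),
$$\gamma\,\mathcal E'-[\mathcal L,\mathcal H']-e=\vartheta\mathcal L .$$
We take antisymmetric parts with respect to the formal adjoint in $L^2(\mu)$, for which $\mathcal L$ is symmetric. The first-order operator $\mathcal H'$ is the sum of an antisymmetric operator and multiplication by a function $\zeta$. The commutator of $\mathcal L$ with the former is symmetric, while $[\mathcal L,\zeta]$ is antisymmetric. The antisymmetric part of $\vartheta\mathcal L$ is $-\frac12[\mathcal L,\vartheta]$. Hence
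$$\gamma\,(\mathcal E')_{\rm antisym}=[\mathcal L,\ \zeta-\vartheta/2].$$

Comparing first-order coefficients gives $\gamma X=\Sigma\nabla(\zeta-\vartheta/2)$. By (9), $\Sigma^{-1}\mathbf b_\xi$ is a gradient on $B_R$, and so $\xi\in S$. ∎

## 4 Summary

Compatible approximation over the state space depends on how the parameters enter the dynamics. The form of the cost, and hence linear solvability, plays no role. A direction in parameter space can be handled with one state feature if it has a potential, and otherwise with one transition feature or trace. For non-degenerate diffusions we proved that this count is optimal, even against smooth nonlinear critics of any finite size that are tuned with full knowledge of the problem.

The lower bounds concern exact compatibility, and do not prevent a large critic from having small bias. The continuous ones assume non-degenerate noise, although Theorem 3 does not. They also leave out schemes that combine several intermediate values of $\lambda$, mix types (i) and (ii), or use higher derivatives of the Bellman residual. These cases remain open, as does control-dependent noise.
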